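\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathrm{I}_{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lm}[tw]{Lemma}
\newtheorem{wn}[tw]{Corollary}
\newtheorem{stw}[tw]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[tw]{Example}
\newtheorem{rem}[tw]{Remark}
\newtheorem*{defin}{Definition}
\numberwithin{equation}{section}

\title{Removing the upper barrier from systems of BSDEs\\ with nonlinear oblique reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

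\begin{abstract}
Below an upper barrier of Mokobodzki type, systems of BSDEs with oblique reflection driven by any continuous increasing function $H$ are known to be solvable for integrable data. We ask what happens when the barrier is removed, assuming that $H$ is deterministic and does not depend on time. We prove that the system without barrier is solvable for all filtrations, all integrable data and all quasi-monotone generators of linear growth if and only if the set $\{H(y)\le y\}$ contains an unbounded curve of finite total curvature with a strictly positive asymptotic direction. If this set has bounded width and satisfies a regularity condition and a no-loop condition, we attach to $H$ a convex function $\Phi$. For a bounded quasi-monotone generator and, for instance, a Brownian filtration, an integrable terminal condition $\xi$ then admits a solution if and only if $E\Phi(\xi^1)<\infty$. For two modes $\Phi$ is obtained from a taut string, and for periodic $H$ it is either linear or exponential.
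\end{abstract}

\section{Introduction and notation}\label{sec1}

In this paper we determine when the upper barrier can be removed from a system of backward stochastic differential equations (BSDEs) with oblique reflection, and how large the solutions become when it cannot.

Fix $T>0$ and $d\ge2$. Throughout, $H:\R^d\to\R^d$ is a continuous function, nondecreasing for the coordinatewise order, such that $H^j(y)$ does not depend on $y^j$ and the set
\[
D=\{y\in\R^d: H(y)\le y\}
\]
is not empty. Given a terminal condition $\xi$, a generator $f$, a finite variation process $V$ and a barrier $U$, we consider the system
\begin{equation}\label{eq.sys}
\begin{cases}
Y^j_t=\xi^j+\int_t^T f^j(r,Y_r)\,dr+\int_t^T d(V^j+K^j-A^j)_r-\int_t^T dM^j_r,\smallskip\\
H^j(Y_t)\le Y^j_t\le U^j_t,\qquad t\in[0,T],\smallskip\\
\int_0^T(Y^j_{r-}-H^j(Y_{r-}))\,dK^j_r=\int_0^T(U^j_{r-}-Y^j_{r-})\,dA^j_r=0,
\end{cases}
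\end{equation}
$j=1,\dots,d$. We call it the \emph{capped} system. Deleting $U$ and $A$ gives the \emph{free} system. Topolewski \cite{T} solved the capped system for integrable data and an arbitrary filtration, assuming a Mokobodzki condition on $(H(U),U)$ and the existence of a subsolution. His theorem puts no growth or sign restriction on $H$. This raises the question whether the barrier is only a feature of the model, or is the reason why integrable data suffice.

The question has a meaning in optimal switching, where
\begin{equation}\label{eq.max}
H^j(y)=\max_{k\ne j}h_{j,k}(y^k)
\end{equation}
and $x-h_{j,k}(x)$ is the price of passing from mode $j$ to a mode $k$ worth $x$. Take $d=2$, $0\le\eps<1/6$ and
\begin{equation}\label{eq.ex}
h_{1,2}(x)=x+\eps-\tfrac12\dist(x,2\Z),\qquad h_{2,1}(x)=x+\eps-\tfrac12\dist(x,2\Z+1).
\end{equation}
For $\eps=0$ the costs are nonnegative and integrable data suffice. For $\eps>0$ some switches earn a small rebate, although every instantaneous round trip still costs at least $\frac14-\frac32\eps$. We show that in a Brownian filtration, with $f=0$ and $V=0$, the free system with an integrable $D$-valued terminal condition is then solvable if and only if
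\[
E\Big(\frac{1+\eps}{1-\eps}\Big)^{\xi^1}<\infty.
\]
For a lognormal terminal value the solution stays within $O(\log^2u)$ of a constant barrier at height $u$, however large $u$ is (Example \ref{ex.zig}). So the equation contains no utility function and no quadratic term, but it values $\xi$ like a risk-seeking agent. The reason is that $D$ is a winding strip. A process cannot follow the strip with both coordinates being martingales, and each bend adds a bias of the same sign. The effect is similar to Parrondo's paradox \cite{HA}.

To our knowledge, only sufficient conditions on $H$ are available for the free system. Hu and Tang \cite{HT} and Tang, Zhong and Koo \cite{TZK} (the latter with a barrier) work with nonnegative costs. Hamad\`ene and Zhang \cite{HZ} allow nonlinear $h_{j,k}$ with $h_{j,k}(x)\le x$. Klimsiak \cite{K} treats general filtrations and $L^1$-data. He assumes that some supersolution satisfies the constraint, and verifies this assumption when $h_{j,k}(x)\le x$. Signed costs appear in Martyr \cite{Ma} and in B\'en\'ezet, Chassagneux and Richou \cite{BCR}, but they do not depend on the value, so $D$ is invariant under translations along the diagonal. The general oblique reflections of \cite{CR} take place in convex domains. Non-convex domains are studied in \cite{CNR,ACNR} for normal reflection in a bounded set, where no integrability threshold arises. The link between non-convexity and quadratic BSDEs is present in \cite{CNR}, and geodesics of planar domains are a main tool of \cite{ACNR}.

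Our first result (Theorem \ref{th.L1}) is a necessary and sufficient condition on $H$ for solvability of the free system for all integrable data and all quasi-monotone generators of linear growth. It says that $D$ must contain a curve of finite total curvature which goes to infinity in a strictly positive direction.

The other results assume that $D$ has bounded width, contains a regular increasing curve and has no free loops. We construct a convex function $\Phi$, determined by $H$ up to bounded factors, with the following properties when $f$ is bounded and quasi-monotone and $V=0$.
\begin{itemize}
\item The condition $E\Phi(\xi^1)<\infty$ is sufficient for solvability of the free system in every filtration. It is necessary if all martingales are continuous and $\F_0$ is trivial (Theorem \ref{th.crit}).
\item If martingales are continuous, $\xi,U\ge0$, $U$ is $D$-valued and $\Phi(U^1)$ is of class D, then for every solution of the capped system $\Phi(Y^j)$ is comparable with the value of an optimal stopping problem for $\Phi(U^1)$ (Theorem \ref{th.est}).
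\item Either $\Phi$ has linear growth, or in a Brownian filtration the free system with $f=0$ and some constant terminal condition has an unbounded solution (Theorem \ref{th.alt}).
\end{itemize}
We also give a variational formula for $\Phi$, compute it for two modes and for periodic $H$, and describe all functions $\Phi$ that can occur. They include $x^p$ for $p\ge1$, $x\log x$ and $e^{\kappa x}$.

Several tools are borrowed. Composing a geodesic with a real local martingale is a standard device for martingales in manifolds \cite{Em}. Concave majorants are classical in one-dimensional optimal stopping \cite{DK}. The role of $\Phi$ resembles that of the change of variable which removes the term $g(y)|z|^2$ from a scalar BSDE \cite{BEO}. Unlike \cite{K,T}, we do not let $H$ depend on $(\omega,t)$, and we restrict the growth of $f$.

Section \ref{sec2} recalls the existence theorem for the capped system and shows how to pass from it to the free system. Section \ref{sec3} deals with general $H$. The function $\Phi$ is constructed in Section \ref{sec4}, applied in Section \ref{sec5} and computed in Section \ref{sec6}.

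\medskip
{\bf Notation.} Filtrations $\{\F_t\}_{t\in[0,T]}$ satisfy the usual conditions, and $\T_t$ is the set of stopping times with values in $[t,T]$. We put $\one=(1,\dots,1)$ and $|y|=\max_j|y^j|$, and $|V^j|_t$ is the variation of $V^j$ on $[0,t]$. We write $F\asymp G$ if $C^{-1}G\le F\le CG$ for a constant $C$. Derivatives of convex and concave functions are left derivatives. A \emph{concave curve} is a continuous map from an interval to $D$ whose coordinates are concave. The set $D$ is closed. Since $H$ is monotone, $D$ also contains the coordinatewise infimum of any nonempty subset which is bounded below.

\section{Capped and free systems}\label{sec2}

\begin{defin}
We call $(\xi,f,V)$ \emph{integrable data} if the following hold.
\begin{itemize}
\item[(A1)] $\xi$ is $\F_T$-measurable, integrable and $D$-valued, and $V$ is an adapted c\`adl\`ag process of integrable variation with $V_0=0$.
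\item[(A2)] $f(\cdot,y)$ is progressively measurable, and $f(t,\cdot)$ is continuous and quasi-monotone, i.e.\ $f^j(t,y)$ is nonincreasing in $y^j$ and nondecreasing in $y^k$, $k\ne j$.
\item[(A3)] $|f(t,y)|\le g_t+b|y|$ for a constant $b\ge0$ and a progressively measurable $g\ge0$ with $E\int_0^Tg_t\,dt<\infty$.
\end{itemize}
\end{defin}

As in \cite{T}, a solution of \eqref{eq.sys} consists of adapted c\`adl\`ag processes such that $Y$ is of class D, $M$ is a local martingale, $K,A$ are predictable and increasing, and $M_0=K_0=A_0=0$. The same definition applies to the free system.

For real semimartingales we write $dX\preceq dX'$ if $X'-X$ is the sum of a local martingale and an adapted increasing process. This relation is preserved under multiplication by nonnegative locally bounded predictable processes. We use three standard facts. The first two follow from the Meyer--It\^o and Meyer--Tanaka formulas \cite[Section IV.7]{P}, and the third from localization and Fatou's lemma.
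\begin{itemize}
\item[(F1)] If $\varphi$ is convex, then $\varphi'(X_-)\,dX\preceq d\varphi(X)$. For concave $\varphi$ the inequality is reversed.
\item[(F2)] If $X\le X'$ and $B\subset\{X_-=X'_-\}$ is predictable, then $\ind B\,dX\preceq\ind B\,dX'$.
\item[(F3)] If $dX\preceq0$ and $X^-$ is of class D, then $E(X_\tau|\F_t)\le X_t$ for $\tau\in\T_t$.
\end{itemize}

For integrable data and constants $m,c\ge0$ put
\begin{equation}\label{eq.S}
R_t=\int_0^t(g_r+c)\,dr+\sum_j|V^j|_t,\qquad S_t=E\Big(e^{m(T-t)}|\xi|+\int_t^Te^{m(r-t)}\,dR_r\Big|\F_t\Big).
\end{equation}
Then $S$ is a nonnegative supermartingale of class D, $S_T=|\xi|$, and $dS+mS\,dt+dR$ is the differential of a local martingale.

The next statement is a special case of \cite[Theorem 3.7]{T}.

\begin{tw}\label{th.T}
Let $(\xi,f,V)$ be integrable data. Let $U\ge0$ be a $D$-valued c\`adl\`ag process such that $\xi\le U_T$ and each $U^j$ is a difference of supermartingales of class {\em D}. Then the capped system has a solution.
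\end{tw}
\begin{proof}
Besides our standing assumptions on $H$, (A1), (A2) and $\int_0^T|f(r,y)|\,dr<\infty$, the cited theorem has two hypotheses. The first is that $H(U)\le X\le U$ for a difference $X$ of supermartingales of class D. We take $X=U$. The second is that the system with upper barrier $U$ and no oblique reflection has a solution $\underline Y$ for some integrable $\underline\xi\le\xi$ and $d\underline V\le dV$, such that $f^j$ is $dt\otimes P$-integrable along $\underline Y$ and along $U$ with $U^j$ replaced by $\underline Y^j$. Take $m=b$, $c=0$ in \eqref{eq.S} and $\underline Y=-S\one\le U$. It solves that system, with no reflection, for $\underline\xi=-|\xi|\one$ and
\[
d\underline V^j=-(f^j(t,\underline Y_t)+bS_t)\,dt-dR_t\le-d|V^j|_t .
\]
The required integrability follows from (A3).
\end{proof}

A barrier which is a supersolution is not felt by the solution.

\begin{lm}\label{lm.rem}
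Let $(\xi,f,V)$ be integrable data. Suppose that $\overline Y$ is a $D$-valued process whose coordinates are nonnegative supermartingales of class {\em D}, that $\xi\le\overline Y_T$, and that
\[
d\overline Y^j\preceq-f^j(t,\overline Y_t)\,dt-dV^j,\qquad j=1,\dots,d.
\]
Then the free system has a solution.
\end{lm}
\begin{proof}
Let $(Y,M,K,A)$ solve the capped system with $U=\overline Y$. Fix $j$ and put $B=\{Y^j_-=\overline Y^j_-\}$. By (F2),
\[
\ind B\big(f^j(t,\overline Y_t)-f^j(t,Y_t)\big)\,dt\preceq\ind B\,d(K^j-A^j).
\]
The left-hand side is nonnegative by (A2). Thus the predictable process $\int\ind B\,d(K^j-A^j)$ is the compensator of an increasing process, and so it is increasing. Since $dA^j$ is carried by $B$, we get $0\le d(K^j-A^j)\le dK^j$. Hence $(Y,M,K-A)$ solves the free system.
\end{proof}

\section{Existence of solutions for all integrable data}\label{sec3}

In this section $H$ satisfies only the standing assumptions.

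\begin{tw}\label{th.L1}
Fix $o\in D$. The following conditions are equivalent.
\begin{enumerate}
\item[\rm(i)] On every filtered probability space the free system has a solution for all integrable data.
\item[\rm(ii)] In the augmented filtration of a Brownian motion, the free system with $\xi=o$, $V=0$ and $f(t,y)=\frac2T\zeta\ind{(T/2,T]}(t)\one$ has a solution for every integrable $\F_{T/2}$-measurable $\zeta\ge0$.
\item[\rm(iii)] There is a concave curve $\beta:[0,\infty)\to D$ with $\lim_{s\to\infty}\beta^j(s)/s>0$ for all $j$.
\item[\rm(iv)] There is a Lipschitz curve $\eta:[0,\infty)\to D$ whose derivative has a version of finite total variation on $[0,\infty)$, with limit at infinity in $(0,\infty)^d$.
\end{enumerate}
\end{tw}
\begin{proof}
Clearly (i) implies (ii). If (iii) holds, then $\beta(1+\cdot)$ satisfies (iv). We prove the remaining implications in three steps.

{\bf Step 1.} (iv)$\Rightarrow$(iii). After discarding an initial piece, $\eta'$ takes values in a compact subset of $(0,\infty)^d$. Let $\rho(x)$ be the sum over $j$ of the variations of $\log(\eta^j)'$ on $[0,x]$. The function $\rho$ is bounded. Put $\sigma(x)=\int_0^xe^{\rho(u)}du$ and $\beta=\eta\circ\sigma^{-1}$. For a.e.\ $x$ we have $(\beta^j)'(\sigma(x))=(\eta^j)'(x)e^{-\rho(x)}$, and the right-hand side is nonincreasing and bounded away from zero.

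{\bf Step 2.} (iii)$\Rightarrow$(i). By an affine change of parameter we may assume that $\beta(0)\ge0$ and $1\le(\beta^j)'\le\ell$ for some $\ell$. Define $S$ by \eqref{eq.S} with $m=b\ell$, $c=b|\beta(0)|$, and put $\overline Y=\beta(S)$. Its coordinates are nonnegative supermartingales of class D, and $\overline Y_T\ge|\xi|\one$. Moreover $|f(t,\overline Y_t)|\le g_t+c+mS_t$. By (F1), applied to $\beta^j$ extended affinely to $\R$,
\[
d\overline Y^j\preceq-(\beta^j)'(S_-)(mS\,dt+dR)\preceq-mS\,dt-dR\preceq-f^j(t,\overline Y_t)\,dt-dV^j .
\]
Now use Lemma \ref{lm.rem}.

{\bf Step 3.} (ii)$\Rightarrow$(iii). For integers $n\ge2$ define $\beta_{n,i}:[0,n]\to\R^d$ as follows. Put $\beta_{n,0}(s)=o+s\one$, and let $\beta^j_{n,i+1}$ be the least concave majorant on $[0,n]$ of
\[
\phi^j_{n,i}=\beta^j_{n,i}\vee H^j(\beta_{n,i}).
\]
By induction these functions are continuous, and they are nondecreasing in $s$, $n$ and $i$.

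Suppose that the vectors $\beta_{n,i}(1)$ are bounded. By concavity,
\[
o+s\one\le\beta_{n,i}(s)\le o+(s\vee1)(\beta_{n,i}(1)-o),
\]
so $\beta=\lim_n\beta_{n,n}$ is finite and concave on $[0,\infty)$. It is $D$-valued because $H(\beta_{n,n})\le\beta_{n+1,n+1}$. Thus $\beta(1+\cdot)$ satisfies (iii).

Suppose now that they are unbounded, and choose $n_m,i_m$ with $|\beta_{n_m,i_m}(1)-o|\ge2^m$, $m\ge1$. Take disjoint $B_m\in\F_{T/4}$ with $P(B_m)=2^{-m}$, and $G_m\in\F_{T/2}$ independent of $\F_{T/4}$ with $P(G_m)=1/n_m$. Put $\zeta=\sum_mn_m\ind{B_m\cap G_m}$ and $X_t=E(\zeta|\F_t)$. Then $X$ is a continuous martingale, $X_{T/4}=1$, and $X_{T/2}\in\{0,n_m\}$ on $B_m$. Let $Y$ be the solution given by (ii). By (F3), its coordinates are supermartingales and $Y_{T/2}\ge o+\zeta\one$. We claim that, with $n=n_m$ and for every $i$,
\begin{equation}\label{eq.ind}
Y_t\ge\beta_{n,i}(X_t)\quad\text{on }B_m,\qquad t\in[T/4,T/2].
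\end{equation}
For $i=0$ this is the supermartingale inequality. If \eqref{eq.ind} holds for $i$, then $Y^j\ge\phi^j_{n,i}(X)$ on $B_m$, since $Y\ge H(Y)$. The closed set $\{\phi^j_{n,i}=\beta^j_{n,i+1}\}$ contains $0$ and $n$, and $\beta^j_{n,i+1}$ is affine on each of its complementary intervals. Let $\tau$ be the first time after $t$ at which $X$ visits this set. On $B_m$ we have $\tau\le T/2$, and by continuity of $X$,
\[
Y^j_t\ge E(Y^j_{\tau\wedge T/2}|\F_t)\ge E(\beta^j_{n,i+1}(X_\tau)|\F_t)=\beta^j_{n,i+1}(X_t).
\]
By right-continuity this holds for all $t$ simultaneously, which proves \eqref{eq.ind}. Consequently $E|Y_{T/4}-o|\ge\sum_m2^{-m}2^m=\infty$. This is impossible for a process of class D.
\end{proof}

\begin{rem}
The condition $h_{j,k}(x)\le x$ says that $D$ contains the diagonal. If $H$ commutes with translations along $\one$, then $D$ contains a line parallel to the diagonal. In both cases (iv) holds with a straight line.
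\end{rem}

\section{Rays and the function $\Phi$}\label{sec4}

In the rest of the paper we assume the following.
\begin{itemize}
\item[(B1)] There is $w$ such that $|y^j-y^k|\le w$ for all $y\in D$ and all $j,k$.
\item[(B2)] There are $\ell\ge1$ and a $C^2$ curve $\eta:[0,\infty)\to D$ with $\ell^{-1}\le(\eta^j)'\le\ell$ and $|(\eta^j)''|\le\ell$ for all $j$.
\item[(B3)] If $x,y\in D$, $x\le y$ and $I=\{j:x^j=y^j\}$ is not empty, then $x^j>H^j(x)$ for some $j\in I$.
\end{itemize}
Condition (B3) is a form of the usual no-free-loop condition which makes sense for general $H$.

\begin{lm}\label{lm.max}
Let $H$ be given by \eqref{eq.max} with increasing bi-Lipschitz functions $h_{j,k}$ such that $\sup_x|h_{j,k}(x)-x|<\infty$. Suppose that there is $\delta>0$ with
\begin{equation}\label{eq.loop}
h_{j_1,j_2}\circ h_{j_2,j_3}\circ\dots\circ h_{j_m,j_1}(x)\le x-\delta,\qquad x\in\R,
\end{equation}
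for all $m\ge2$ and distinct $j_1,\dots,j_m$. Then {\em (B1)--(B3)} hold.
\end{lm}
\begin{proof}
(B1) follows from $y^j\ge h_{j,k}(y^k)$. In the setting of (B3), let $j\in I$ and $x^j=h_{j,k}(x^k)$. Then $h_{j,k}(y^k)\le y^j=h_{j,k}(x^k)$, so $k\in I$. If $x^j=H^j(x)$ for all $j\in I$, we therefore find a cycle in $I$ which violates \eqref{eq.loop}.

Let $L\ge1$ be a common Lipschitz constant and $e=\delta/(dL^d)$. If each $h_{j,k}$ is replaced by $h_{j,k}+e$, the left-hand side of \eqref{eq.loop} is still at most $x$. Let $\pi^j(x)$ be the supremum of the compositions of the functions $h_{j,k}+e$ along all paths from $j$ to $1$, evaluated at $x$. For $j=1$ we allow the empty path. Erasing a cycle does not decrease a composition, so finitely many paths suffice. Hence $\pi^j$ is increasing and bi-Lipschitz, and $\pi^j\ge h_{j,k}(\pi^k)+e$. A mollification $\eta$ of $\pi$ with $|\eta-\pi|\le e/(1+L)$ satisfies (B2).
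\end{proof}

Put $\alpha=\ell^2$. Since $(\eta^j)''\le\alpha(\eta^j)'$, the map $s\mapsto\eta(\alpha^{-1}\log s)$ is a concave curve on $[1,\infty)$. We now look for a concave curve which bends only where the constraint forces it to.

\begin{defin}
A \emph{ray} is a Lipschitz concave curve $\gamma:[1,\infty)\to D$ such that, for each $j$, $\gamma^j(s)\to\infty$ as $s\to\infty$ and $\gamma^j$ is affine on every interval on which $\gamma^j>H^j(\gamma)$.
\end{defin}

\begin{stw}\label{pr.ray}
A ray exists.
\end{stw}
\begin{proof}
For $x\ge0$ define the concave curve
\[
\beta_x(s)=\eta\big(\alpha^{-1}\log(1+(e^{\alpha x}-1)s)\big),\qquad s\in[0,1],
\]
which joins $\eta(0)$ to $\eta(x)$. For $n\ge1$ let $\gamma_n$ be the pointwise infimum of all concave curves $\beta$ on $[0,1]$ with $\beta(0)\ge\eta(0)$ and $\beta(1)\ge\eta(n)$. It is $D$-valued and concave, and it lies between $\beta_n$ and the chord of $\beta_n$. So it is a nondecreasing concave curve from $\eta(0)$ to $\eta(n)$.

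Suppose that $\gamma_n^j>H^j(\gamma_n)$ at an interior point. Replacing $\gamma_n^j$ by its chord on a short interval around this point gives another admissible curve, because $H$ is monotone. By minimality, $\gamma_n^j$ is affine on that interval.

Let $x_n(a)$ be the least $x\ge0$ with $\gamma_n(a)\le\eta(x)$. This function is continuous, $x_n(0)=0$ and $x_n(1)=n$. For $a\in(0,1]$, the curve equal to $\gamma_n\wedge\beta_{x_n(a)}(\cdot/a)$ on $[0,a]$ and to $\gamma_n$ on $[a,1]$ is admissible. Indeed, the modification preserves the value at $a$ and does not decrease the left derivatives there. Hence $\gamma_n(\theta a)\le\beta_{x_n(a)}(\theta)$, that is,
\begin{equation}\label{eq.scale}
e^{\alpha x_n(\theta a)}-1\le\theta\,(e^{\alpha x_n(a)}-1),\qquad\theta\in[0,1].
\end{equation}

Choose $a_n$ with $x_n(a_n)=1$. Comparison of $\gamma_n$ with its chord shows that $a_n\to0$. By concavity,
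\[
\eta(0)\le\gamma_n(a_ns)\le\eta(0)+(s\vee1)(\eta(1)-\eta(0)),\qquad0\le s\le1/a_n.
\]
Along a subsequence, $\gamma_n(a_n\,\cdot)$ therefore converges locally uniformly on $(0,\infty)$ to a nondecreasing concave curve $\gamma$, which is Lipschitz on $[1,\infty)$. By \eqref{eq.scale}, $x_n(a_ns)\ge\alpha^{-1}\log(1+(e^\alpha-1)s)$ for $s\ge1$. So $\gamma$ is unbounded, and by (B1) all its coordinates tend to infinity. If $\gamma^j>H^j(\gamma)$ on a compact interval, then the same is true for $\gamma_n(a_n\,\cdot)$ with large $n$, and so $\gamma^j$ is affine there.
\end{proof}

Fix a ray $\gamma$. Extend each $\gamma^j$ affinely to $(-\infty,1]$, using its right derivative at $1$. Let $\varphi_j:\R\to\R$ be the inverse of the extended function. It is convex and strictly increasing. Put
\[
\Phi_j=\varphi_j\vee1,\qquad\Phi=\Phi_1,\qquad\psi(y)=\min_j\varphi_j(y^j),\qquad\Psi(y)=\max_j\Phi_j(y^j).
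\]
From now on the constants $C$ may depend on $H$ and $\gamma$. The next lemma is the key to the estimates. In particular, it makes $\psi$ behave on $D$ like a concave function, although it is built from convex ones.

\begin{lm}\label{lm.touch}
Let $y\in D$.
\begin{enumerate}
\item[\rm(i)] There is $j$ such that $\varphi_j(y^j)=\psi(y)$ and $\varphi_j$ is affine near $y^j$.
\item[\rm(ii)] There is $j$ such that $\Phi_j(y^j)=\Psi(y)$ and either $\Phi_j'(y^j)=0$ or $y^j>H^j(y)$.
\end{enumerate}
Moreover, $\psi\circ\beta$ is concave for every concave curve $\beta$.
\end{lm}
\begin{proof}
Let $s=\psi(y)$. If $s<1$, any minimizing index satisfies (i). If $s\ge1$, then $\gamma(s)\le y$ with equality in some coordinate. By (B3) there is $j$ with $y^j=\gamma^j(s)>H^j(\gamma(s))$, and then $\gamma^j$ is affine near $s$.

Now let $s=\Psi(y)$. If $s=1$, all the left derivatives $\Phi'_j(y^j)$ vanish. If $s>1$, then $y\le\gamma(s)$ with equality in some coordinate, and (ii) follows from (B3).

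By (i), at each interior point the continuous function $\psi\circ\beta$ is touched from above by a function $\varphi_j\circ\beta^j$ which is concave near that point. Suppose that $\psi\circ\beta$ minus one of its chords has a negative minimum, and consider the leftmost minimum point. The touching function minus the chord is concave and has a local minimum there, so it is locally constant. Then there are minimum points further to the left, a contradiction.
\end{proof}

\begin{lm}\label{lm.harn}
There is $\lambda>0$ such that $\varphi_j'\le\lambda\Phi_j$ on $\R$ for all $j$. Consequently,
\begin{equation}\label{eq.harn}
\Phi_j(x+a)\le e^{\lambda a}\Phi_j(x)\quad(a\ge0),\qquad s\,(\gamma^j)'(s)\ge\lambda^{-1}\quad(s\ge1),
\end{equation}
and for $y\in D$ and all $j$,
\begin{equation}\label{eq.comp}
\psi(y)\vee1\asymp\Psi(y)\asymp\Phi_j(y^j)\asymp\Phi(y^j).
\end{equation}
\end{lm}
\begin{proof}
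Applying (B1) to the points of $\gamma$ gives $\Phi_j(x)\le\Phi_k(x+w)$ for all $j,k,x$. Hence
\begin{equation}\label{eq.sand}
\Phi_j(y^j-2w)\le\psi(y)\vee1\le\Phi_j(y^j),\qquad y\in D.
\end{equation}
The function $u(s)=\psi(\eta(\alpha^{-1}\log s))$ tends to infinity and is concave by Lemma \ref{lm.touch}. Choose $s_0$ with $u(s_0)\ge1$. For $s\ge2s_0$ and $a\ge1$,
\[
u(as)\le\frac{as-s_0}{s-s_0}\,u(s)\le2a\,u(s).
\]
Put $z=\ell(1+2w)$, so that $\eta^j(x+z)\ge\eta^j(x)+1+2w$. By \eqref{eq.sand}, for large $x$,
\[
\Phi_j(\eta^j(x)+1)\le\psi(\eta(x+z))\le2e^{\alpha z}\psi(\eta(x))\le2e^{\alpha z}\Phi_j(\eta^j(x)).
\]
Since $\Phi_j$ is nondecreasing and $\Phi_j\ge1$, it follows that $\Phi_j(x+1)\le\lambda\Phi_j(x)$ on $\R$ for some $\lambda$. By convexity, the right derivative of $\Phi_j$ is at most $\lambda\Phi_j$. Below $\gamma^j(1)$ the slope of $\varphi_j$ is the right derivative of $\Phi_j$ at $\gamma^j(1)$. This proves the first assertion and \eqref{eq.harn}. Finally, \eqref{eq.comp} follows from \eqref{eq.harn}, \eqref{eq.sand} and $\Phi_j(x)\le\Phi_k(x+w)$.
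\end{proof}

\begin{wn}\label{cor.min}
For every concave curve $\beta:[1,\infty)\to D$ there is $C_\beta$ such that $\Phi(\beta^1(s))\le C_\beta s$, $s\ge1$. In particular, any two rays give functions $\Phi,\tilde\Phi$ with $\Phi\asymp\tilde\Phi$.
\end{wn}
\begin{proof}
The concave function $\psi\circ\beta$ grows at most linearly. Apply \eqref{eq.comp}.
\end{proof}

\section{Estimates of solutions and the integrability criterion}\label{sec5}

In this section $V=0$, and $f$ satisfies (A2) and $|f|\le b$. We put $\mu=\lambda b$. The constants $C$ may now also depend on $b$ and $T$, but not on $\xi$, $U$ or the filtration.

\begin{lm}\label{lm.ito}
Let $(Y,M,K,A)$ solve the capped system, or the free system with $A=0$.
\begin{enumerate}
\item[\rm(i)] $0\preceq d(e^{\mu t}\Psi(Y_t))$.
\item[\rm(ii)] Suppose that $M$ is continuous, $\tau\in\T_t$ and $A_\tau=A_t$. Then $X=\psi(Y)$ satisfies
\[
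E(X_\tau^+|\F_t)\le e^{\mu T}\Big[X_t^++E\Big(X_\tau^-+\mu\int_t^\tau(1+X_r^-)\,dr\Big|\F_t\Big)\Big].
\]
\end{enumerate}
\end{lm}
\begin{proof}
(i) Let $B_j$ be the predictable set on which $j$ is the least index satisfying Lemma \ref{lm.touch}(ii) for $y=Y_-$. These sets form a partition. The minimality condition for $K$ gives $\ind{B_j}\Phi_j'(Y^j_-)\,dK^j=0$. By (F2), (F1) and Lemma \ref{lm.harn},
\[
\ind{B_j}d\Psi(Y)\succeq\ind{B_j}d\Phi_j(Y^j)\succeq\ind{B_j}\Phi_j'(Y^j_-)\big(dA^j-f^j(r,Y_r)\,dr\big)\succeq-\mu\ind{B_j}\Psi(Y)\,dr.
\]
Sum over $j$ and integrate by parts.

(ii) Now define $B_j$ by means of Lemma \ref{lm.touch}(i). On $(t,\tau]$ the only jumps of $Y^j$ are $-\Delta K^j\le0$. Let $K^{j,c}$ be the continuous part of $K^j$. The Meyer--It\^o formula gives, on this interval,
\[
d\varphi_j(Y^j)=\varphi_j'(Y^j_-)\big(dM^j-f^j(r,Y_r)\,dr-dK^{j,c}\big)+d\sum\Delta\varphi_j(Y^j)+\frac12\int dL^a\,\varphi_j''(da),
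\]
where $L^a$ is the local time of $Y^j$. The jumps $\Delta\varphi_j(Y^j)$ are nonpositive. The last term does not charge $B_j$, because $dL^a$ is carried by $\{Y^j_-=a\}$ and on $B_j$ the point $Y^j_-$ lies outside the support of $\varphi_j''$. By (F2) and Lemma \ref{lm.harn},
\[
\ind{B_j}dX\preceq\ind{B_j}d\varphi_j(Y^j)\preceq\mu\ind{B_j}(X\vee1)\,dr .
\]
Since $X\vee1\le X+1+X^-$, we obtain $d(e^{-\mu r}X_r)\preceq\mu(1+X_r^-)\,dr$ on $(t,\tau]$. We have $X^-\le C(1+|Y|)$, so $X^-$ is of class D and (F3) applies. It remains to note that $e^{-\mu\tau}X_\tau\ge e^{-\mu T}X_\tau^+-X_\tau^-$.
\end{proof}

For a barrier $U$ put $\hat U_t=U_t$ for $t<T$, $\hat U_T=\xi$, and
\[
J_t=\essinf_{\tau\in\T_t}E\big(\Phi(\hat U^1_\tau)\big|\F_t\big).
\]

\begin{tw}\label{th.est}
Assume {\em (B1)--(B3)}. Let $U$ be $D$-valued and let $(Y,M,K,A)$ be any solution of the capped system. The following hold for all $j$ and $t$.
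\begin{enumerate}
\item[\rm(i)] If $\Phi(U^1)\ind{[0,T)}$ is of class {\em D}, then $\Phi(Y^j_t)\le CJ_t$.
\item[\rm(ii)] If $M$ is continuous and $\xi,U\ge0$, then $Y^j_t\ge-C$ and $J_t\le C\Phi(Y^j_t)$.
\end{enumerate}
\end{tw}
\begin{proof}
(i) Let $\tau\in\T_t$. Choose $\sigma_n\in\T_t$ with $P(\sigma_n=T)\to1$ which localize, after time $t$, the local martingale in Lemma \ref{lm.ito}(i). Then
\[
e^{-\mu T}\Psi(Y_t)\le E(\Psi(Y_{\tau\wedge\sigma_n})|\F_t)\le E(\Psi(\hat U_\tau)|\F_t)+E(\Psi(U_{\sigma_n})\ind{\{\sigma_n<T\}}|\F_t).
\]
The last term tends to zero in $L^1$ by \eqref{eq.comp} and the class D assumption. One more use of \eqref{eq.comp} gives (i).

(ii) Put $\tau=\inf\{r\ge t:Y^k_r\ge U^k_r-1\text{ for some }k\}\wedge T$. On $(t,\tau]$ we have $Y_-\le U_--\one$, so $A_\tau=A_t$. By right-continuity and (B1),
\begin{equation}\label{eq.near}
Y_\tau\ge\hat U_\tau-(1+2w)\one .
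\end{equation}
By (F3), $Y^j_t\ge E(Y^j_\tau|\F_t)-bT\ge-1-2w-bT$. As $t$ is arbitrary, $X=\psi(Y)$ is bounded below by a constant. By \eqref{eq.near}, Lemma \ref{lm.harn} and Lemma \ref{lm.ito}(ii),
\[
J_t\le E(\Phi(\hat U^1_\tau)|\F_t)\le CE(X_\tau\vee1|\F_t)\le C(X_t\vee1)\le C\Phi(Y^j_t).\qedhere
\]
\end{proof}

The theorem shows what happens when a constant barrier is raised.

\begin{wn}\label{cor.raise}
Suppose that all martingales are continuous and $\F_0$ is trivial. Let $\xi\ge0$ be $D$-valued and let $u\in D$, $u\ge0$. The capped system with barrier $U\equiv u$ and terminal condition $\xi\wedge u$ is solvable, and every solution satisfies
\[
\Phi(Y^j_0)\asymp E\Phi(\xi^1\wedge u^1)
\]
with constants independent of $u$ and $\xi$. In particular, $Y_0$ stays bounded as $u^1\to\infty$ if and only if $E\Phi(\xi^1)<\infty$.
\end{wn}
\begin{proof}
Apply Theorems \ref{th.T} and \ref{th.est}. The infimum defining $J_0$ is attained at $\tau=T$.
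\end{proof}

\begin{tw}\label{th.crit}
Assume {\em (B1)--(B3)}, and let $\xi$ be integrable and $D$-valued.
\begin{enumerate}
\item[\rm(i)] If $E\Phi(\xi^1)<\infty$, then the free system has a solution, whatever the filtration.
\item[\rm(ii)] If all martingales are continuous, $\F_0$ is trivial and the free system has a solution, then $E\Phi(\xi^1)<\infty$.
\end{enumerate}
\end{tw}
\begin{proof}
(i) By \eqref{eq.comp}, $\Psi(\xi)$ is integrable. Choose $s_0\ge1$ with $\gamma(s_0)\ge0$ and put
\[
S_t=e^{\mu(T-t)}E(\Psi(\xi)\vee s_0|\F_t),\qquad\overline Y=\gamma(S).
\]
The coordinates of $\overline Y$ are nonnegative supermartingales of class D, and $\overline Y_T\ge\xi$. By (F1) and \eqref{eq.harn}, $d\overline Y^j\preceq-\mu S(\gamma^j)'(S)\,dt\preceq-b\,dt$. Lemma \ref{lm.rem} gives a solution.

(ii) Lemma \ref{lm.ito}(ii) with $t=0$ and $\tau=T$ shows that $E\psi(\xi)^+<\infty$. Use \eqref{eq.comp}.
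\end{proof}

\begin{rem}
Continuity of martingales cannot be dropped from (ii). Let $\F_t$ be trivial for $t<T$ and $f=0$. By (B1), $\overline Y_T=\gamma(\Psi(\xi)\vee s_0)$ is integrable whenever $\xi$ is. For $t<T$ put $\overline Y_t=\gamma(s)$, where $\gamma(s)\ge E\overline Y_T$. Lemma \ref{lm.rem} then gives a solution for every integrable $D$-valued $\xi$.
\end{rem}

The next result shows that existence for all integrable data is equivalent to a Liouville property.

\begin{tw}\label{th.alt}
Under {\em (B1)--(B3)} the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\Phi(x)\le C(1+x^+)$ for $x\in\R$.
\item[\rm(ii)] The conditions of Theorem \ref{th.L1} hold.
\item[\rm(iii)] On every filtered probability space, all solutions of the free system with bounded $\xi$, bounded $f$ and $V=0$ are bounded.
\end{enumerate}
If they fail, then in a Brownian filtration the free system with $f=0$, $V=0$ and $\xi=\gamma(1)$ has an unbounded solution in addition to the constant one. Both solve the capped system for one and the same continuous $D$-valued barrier whose coordinates are supermartingales of class {\em D}.
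\end{tw}
\begin{proof}
If (i) holds, then by (B1) the curve $\gamma(1+\cdot)$ satisfies Theorem \ref{th.L1}(iii). The converse follows from Corollary \ref{cor.min}. Under (i) the process $\Psi(Y)$ is of class D. Lemma \ref{lm.ito}(i) and (F3) then give $\Psi(Y_t)\le e^{\mu T}E(\Psi(\xi)|\F_t)$ and $Y^j_t\ge E(\xi^j|\F_t)-bT$, which proves (iii).

Suppose that (i) fails. By convexity, $\Phi(x)/x\to\infty$ as $x\to\infty$. Let $W$ be a Brownian motion, and let $S$ be the process $2+\int_0^t(T-r)^{-1/2}dW_r$ stopped on hitting $1$. The hitting time is a.s.\ smaller than $T$. So $S\ge1$ is a continuous local martingale on $[0,T]$ with $S_T=1$. It is not bounded, and $ES_\tau\le2$ for all $\tau\in\T_0$. Put $Y=\gamma(S)$. Since $\Phi(Y^1)=S$, the de la Vall\'ee-Poussin criterion and (B1) show that $Y$ is of class D. By the It\^o--Tanaka formula,
\[
dY^j=(\gamma^j)'(S)\,dS-dK^j,\qquad K^j=-\frac12\int L^a(S)\,(\gamma^j)''(da).
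\]
The measure $(\gamma^j)''$ is carried by $\{\gamma^j=H^j(\gamma)\}$, so $K^j$ satisfies the minimality condition. Thus $Y$ is an unbounded solution, and (iii) fails. For the barrier take $U=\gamma(S+1)$.
\end{proof}

The last construction also shows that the class D assumption cannot be omitted from Theorem \ref{th.est}(i).

\section{Computation of $\Phi$ and examples}\label{sec6}

Let $\mathcal C$ be the set of curves $\chi:[x_0,\infty)\to D$, $x_0\in\R$, such that $\chi^1(x)=x$ and each $\chi^j$ is a primitive of a positive function whose logarithm has locally finite variation. For $\chi\in\mathcal C$ put
\[
\varkappa_\chi=\bigvee_{j=1}^d d\log(\chi^j)',\qquad\Phi_\chi(x)=1+\int_{x_0}^{x\vee x_0}\exp\varkappa_\chi((x_0,u])\,du .
\]
The supremum is taken in the lattice of signed measures on $(x_0,\infty)$. The measure $\varkappa_\chi$ is nonnegative, because the term with $j=1$ vanishes. It is a one-sided total curvature of $\chi$.

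\begin{stw}\label{pr.var}
\begin{enumerate}
\item[\rm(i)] For every $\chi\in\mathcal C$ there is $C_\chi$ with $\Phi\le C_\chi\Phi_\chi$. For the trace $\chi=\gamma\circ\Phi$ of the ray, with $x_0=\gamma^1(1)$, we have $\varkappa_\chi=d\log\Phi'$ and $\Phi\asymp\Phi_\chi$.
\item[\rm(ii)] Let $d=2$ and $v=\gamma^2\circ\Phi$. The graph of $v$ is a taut string: on each compact subinterval of $[x_0,\infty)$ it is the shortest among the graphs of absolutely continuous functions which lie in $D$ and have the same endpoints. Moreover,
\[
d\log\Phi'=(d\log v')^+ .
\]
\end{enumerate}
\end{stw}
\begin{proof}
(i) Put $\beta=\chi\circ\Phi_\chi^{-1}$ on $[1,\infty)$. For a.e.\ $x$,
\[
\log(\beta^j)'(\Phi_\chi(x))=\log(\chi^j)'(x)-\varkappa_\chi((x_0,x]),
\]
and the right-hand side has a nonincreasing version. So $\beta$ is a concave curve, and Corollary \ref{cor.min} gives the inequality. For $\chi=\gamma\circ\Phi$ we have
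\[
d\log(\chi^j)'=d\log\Phi'-\nu_j,\qquad\nu_j=-d\log((\gamma^j)'\circ\Phi)\ge0 .
\]
The measure $\nu_j$ is carried by the closed set $Z_j=\{\chi^j=H^j(\chi)\}$. By (B3) with $x=y$, the sets $Z_j$ have no common point. Hence $\bigwedge_j\nu_j=0$, and the rest of (i) follows.

(ii) Here $\nu_1=d\log\Phi'$ and $d\log v'=\nu_1-\nu_2$. As $Z_1\cap Z_2=\emptyset$, this gives the formula. It also shows that $v$ is locally convex off $Z_2$ and locally concave off $Z_1$. Let $\tilde v$ be a competitor. Then $\tilde v\ge v$ on $Z_2$ by the definition of $D$, and $\tilde v\le v$ on $Z_1$ by (B3). With $F(p)=\sqrt{1+p^2}$, convexity of $F$ and integration by parts give
\[
\int\big(F(\tilde v')-F(v')\big)\,dx\ge\int F'(v')(\tilde v-v)'\,dx=-\int(\tilde v-v)\,dF'(v')\ge0 .\qedhere
\]
\end{proof}

For periodic costs there is no growth rate between the linear and the exponential one.

\begin{tw}\label{th.per}
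Assume {\em (B1)--(B3)} and $H(y+p\one)=H(y)+p\one$ for some $p>0$ and all $y$. Among the curves $\chi\in\mathcal C$ on $[0,\infty)$ with $\chi(x+p)=\chi(x)+p\one$, the minimum
\[
\kappa=\min_\chi\,p^{-1}\varkappa_\chi((0,p])
\]
is attained. If $D$ contains a line parallel to $\one$, then $\kappa=0$ and $\Phi(x)\asymp1+x^+$. Otherwise $\kappa>0$ and $\Phi(x)\asymp1\vee e^{\kappa x}$.
\end{tw}
\begin{proof}
By scaling we may assume that $p=1$.

{\bf Step 1.} For integers $m,n\ge1$, the function $u(s)=\psi(\gamma(s)+m\one)$ is positive, increasing and, by Lemma \ref{lm.touch}, concave on $[1,\infty)$. Hence $u(s)\le su(2)\le Cs\Phi(m)$. Taking $s=\Phi(n)$ and using \eqref{eq.comp} we get $\Phi(m+n)\le C\Phi(m)\Phi(n)$. By Fekete's lemma, $\kappa_0=\lim_nn^{-1}\log\Phi(n)\in[0,\lambda]$ exists, and $\Phi(n)\ge C^{-1}e^{\kappa_0n}$.

{\bf Step 2.} For $c>\kappa_0$ define
\[
\beta_c(s)=\inf_{m\in\Z}\big(\gamma(1+e^{-cm}s)+m\one\big),\qquad s>0.
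\]
The infimum is finite. Indeed, the terms with $m\ge0$ are at least $\gamma(1)$, while $\Phi_j(n)=o(e^{cn})$ shows that the terms with $m=-n$ are nonnegative for large $n$. So $\beta_c$ is a nondecreasing concave curve, and
\[
\beta_c(e^cs)=\beta_c(s)+\one .
\]
After adding an integer multiple of $\one$ we may assume that $\beta_c^1(1)\in[0,1)$. By (B1), the vectors $\beta_c(1)$ are then bounded.

{\bf Step 3.} Let $c\downarrow\kappa_0$. If $\kappa_0=0$, consider the concave curves $s\mapsto\beta_c(1+cs)$. They take the value $\beta_c(1)+m\one$ at $s=(e^{cm}-1)/c$, and these points tend to $m$. Along a subsequence the curves therefore converge locally uniformly to a concave curve $\beta$ on $\R$ with $\beta(m)=\beta(0)+m\one$, $m\in\Z$. Such a curve is a line parallel to $\one$. Conversely, if $D$ contains such a line, then $\Phi(x)\asymp1+x^+$ by Corollary \ref{cor.min} and convexity of $\Phi$. In that case $\kappa_0=0$, and the line has $\varkappa_\chi=0$.

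If $\kappa_0>0$, a subsequence of $\beta_c$ converges locally uniformly on $(0,\infty)$ to a concave curve $\beta$ with $\beta(e^{\kappa_0}s)=\beta(s)+\one$. Corollary \ref{cor.min} gives $\Phi(n)\le Ce^{\kappa_0n}$, so $\Phi(x)\asymp1\vee e^{\kappa_0x}$. Put $\sigma=(\beta^1)^{-1}$ and $\chi=\beta\circ\sigma$. This curve is periodic, and $\varkappa_\chi\le d\log\sigma'$. Since $\sigma(x+1)=e^{\kappa_0}\sigma(x)$, we get $\varkappa_\chi((0,1])\le\kappa_0$.

Finally, let $\chi$ be any periodic curve in $\mathcal C$ and $c=\varkappa_\chi((0,1])$. By Proposition \ref{pr.var}, $\Phi(x)\le C(1+x)e^{cx}$ for $x\ge0$, so $\kappa_0\le c$. Thus $\kappa=\kappa_0$.
\end{proof}

\begin{rem}
If $\kappa>0$ and the hypotheses of both parts of Theorem \ref{th.est} hold, then
\[
\Big|Y^j_t-\frac1\kappa\log\essinf_{\tau\in\T_t}E\big(e^{\kappa\hat U^1_\tau}\big|\F_t\big)\Big|\le C.
\]
So, up to a bounded error, each $Y^j$ is the certainty equivalent of an optimal stopping problem with exponential utility.
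\end{rem}

\begin{ex}\label{ex.zig}
Consider \eqref{eq.ex} with $0\le\eps<1/6$. The map $(y^1,y^2)\mapsto(y^2+1,y^1+1)$ preserves $D$ and interchanges the two constraints. Let $a=\dist(x,2\Z+1)$ and $z=h_{2,1}(x)$. Then $|z-x|\le\frac12-\eps$, so $\dist(z,2\Z)\ge\frac12+\eps-a$. Hence
\[
x-h_{1,2}(z)=\tfrac12\big(a+\dist(z,2\Z)\big)-2\eps\ge\tfrac14-\tfrac32\eps .
\]
By symmetry the other loop obeys the same bound, and Lemma \ref{lm.max} applies.

Let $\eps>0$, $q=(1+\eps)/(1-\eps)$ and
\[
P_{2n}=(2n+\eps,\,2n),\qquad P_{2n+1}=(2n+1,\,2n+1+\eps),\qquad n\ge0.
\]
Define $\gamma(q^n)=P_n$ and interpolate linearly. At the point $(1-\theta)P_0+\theta P_1$, $\theta\in[0,1]$, the two constraints read
\[
\dist((1+\eps)\theta,2\Z)\ge4\eps\theta,\qquad(1-\eps)(1-\theta)\ge4\eps(1-\theta).
\]
Both hold, since the distance is at least $(1-\eps)\theta$. By symmetry $\gamma$ lies in $D$. The slope of $\gamma^1$ does not change at odd powers of $q$. It is divided by $q^2$ at even powers, and there $\gamma^1=h_{1,2}(\gamma^2)$. The same is true for $\gamma^2$ with the parities interchanged. So $\gamma$ is a ray and
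\[
\Phi(x)\asymp1\vee q^x .
\]
Together with Theorem \ref{th.crit} this gives the criterion stated in the introduction. Now let $f=0$, and let $\xi$ be the point of the ray with $\xi^1=1+e^{W_T}$, where $W$ is a Brownian motion generating the filtration. Corollary \ref{cor.raise} gives $q^{Y^1_0}\ge C^{-1}q^{u^1}P(\xi^1\ge u^1)$. Therefore $u^1-C\log^2u^1\le Y^1_0\le u^1$ for large $u^1$.
\end{ex}

By Lemma \ref{lm.harn}, $\Phi$ is a nondecreasing unbounded convex function with $\Phi\ge1$ and $\Phi'\le\lambda\Phi$. We conclude by showing that there is no other restriction.

\begin{tw}\label{th.real}
Let $\Theta_0:\R\to[1,\infty)$ be convex, nondecreasing and unbounded, and let $\Theta_0'\le\lambda\Theta_0$ for some $\lambda>0$. Then there is a two-mode function $H$ satisfying the assumptions of Lemma \ref{lm.max} for which $\Phi\asymp\Theta_0$.
\end{tw}
\begin{proof}
Put $\Theta(x)=\int_0^\infty\Theta_0(x+u)e^{-2\lambda u}\,du$. This function is convex and $\Theta\asymp\Theta_0$. From $\Theta'(x)=e^{2\lambda x}\int_x^\infty\Theta_0'(u)e^{-2\lambda u}\,du$ we see that
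\[
0<\Theta'(x)\le\Theta'(x+a)\le e^{2\lambda a}\Theta'(x),\qquad a\ge0 .
\]
Let $\theta_1$ and $\theta_2$ be the linear interpolations of $\Theta$ at the even and at the odd integers, respectively. The maps $G_i=\theta_i^{-1}\circ\Theta$ are increasing, their derivatives lie in $[e^{-4\lambda},e^{4\lambda}]$, and $|G_i(x)-x|\le2$. Denote by $h^0_{j,k}$ the functions \eqref{eq.ex} with $\eps=0$, and put
\[
h_{1,2}=G_1\circ h^0_{1,2}\circ G_2^{-1},\qquad h_{2,1}=G_2\circ h^0_{2,1}\circ G_1^{-1}.
\]
These functions are bi-Lipschitz and differ from the identity by a bounded amount. Their loops are bi-Lipschitz conjugates of the loops of $h^0$, so \eqref{eq.loop} holds by Example \ref{ex.zig}. The point $(G_1(x),G_2(x))$ belongs to $D$ for every $x$. The first constraint is active there when $x$ is an even integer, and the second when $x$ is an odd integer. Hence
\[
\gamma(s)=\big(\theta_1^{-1}(\Theta(0)s),\,\theta_2^{-1}(\Theta(0)s)\big),\qquad s\ge1,
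\]
is a concave curve whose $j$-th coordinate bends only where the $j$-th constraint is active. So $\gamma$ is a ray, and $\Phi=1\vee(\theta_1/\Theta(0))\asymp\Theta_0$.
\end{proof}

\end{document}
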